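\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\EE}{\mathbb E}
\newcommand{\OO}{\mathcal O}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}

\begin{document}

\title{The limit of wave regularization in balanced or geometrically scaled laminar neural fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how long $N$ coupled stochastic neural field layers can retain the position of a wave. The layers are rings, or tori that are all square or all hexagonal, and each has its own spatial period. We assume a sigmoidal firing rate, translation invariant kernels of bounded total weight, a bounded number of harmonics per layer, and nondegenerate noise of intensity $\ve$. When the layers share one period, position is lost within a time of order $N/\ve$. For a nonzero firing threshold, a sufficiently large weight bound, small $\ve$ and $N\ve\ge1$, we construct ring networks with nested periods whose traveling pulses stay coherent for a time, and a number of laps, exponential in $\sqrt{N/\ve}$. We prove that this order of the exponent is optimal in two classes: networks with arbitrary coupling whose scales lie in a geometric progression, and networks with arbitrary scales whose coupling is a drifting version of detailed balance. In both classes, no measurement of the network made after time $\exp(C\sqrt{N/\ve})$ reliably distinguishes two initial positions.
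\end{abstract}

\maketitle

\section{Introduction}

Grid cells in entorhinal cortex represent position by periodic activity patterns. They are grouped in modules whose periods form a roughly geometric progression \cite{stensola}. In a neural field model, each module is a layer carrying a bump or a traveling pulse, and the position of that pattern is the stored variable. Translation invariance makes all positions equally stable. For the same reason, noise causes the position to diffuse \cite{webber,ermentrout}.

Connections between layers can slow this diffusion. Kilpatrick \cite{source} used a small-noise expansion to show that reciprocal coupling halves the long-time variance of fronts and pulses in two identical layers with independent noise. For bumps in $N$ identical layers, the same approach divides the variance by $N$ \cite{interareal,delay}, as for synchronized oscillators \cite{kori}. Later work derived nonlinear equations for the positions \cite{langevin,poll} and rigorous descriptions of noisy fronts and bumps \cite{kruger,inglis,maclaurin}. Reference \cite{source} ends by proposing layers with several spatial scales and two spatial dimensions, in order to find the architecture that represents position best. We take up that question.

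Studies of population codes suggest that several scales could do far better than a factor of $N$. Nested periodic codes have a resolution exponential in the number of neurons \cite{mathis}, and grid codes have a range exponential in the number of modules \cite{sreenivasan}. A network that must hold such a code, however, is exposed to errors at all times, and relative drift between modules can cause large jumps in the represented position \cite{mosheiff}. Coupling can suppress this drift \cite{mosheiff} or lock layers into commensurate patterns \cite{kang}. Burak and Fiete \cite{burak} bounded diffusion from below by an inverse Fisher information. Since that information can be exponentially large, their bound leaves open a memory time exponential in $N$.

We show that the best memory time is exponential in $\sqrt{N/\ve}$, where $\ve$ is the noise intensity. This holds for translation invariant networks with bounded weights and a bounded number of harmonics per layer, provided the network is either geometrically scaled or balanced, as defined below. The matching construction requires a nonzero threshold, a large enough weight bound, small $\ve$ and $N\ve\ge1$. All estimates concern the full nonlinear equations at fixed $\ve$, and are uniform in $N$.

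The square root reflects a tradeoff. If the layers are divided among $J$ scales, the coarsest pattern can be made to diffuse exponentially slowly in $J$. Some scale then has only $N/J$ layers, and it slips at a rate exponentially small only in $N/(J\ve)$. The two effects match at $J\approx\sqrt{N/\ve}$. The upper bounds show that no choice of weights or periods within the two classes escapes this tradeoff.

Section \ref{mod} defines the model and states the results. In section \ref{dyadic} we construct a network of nested rings and analyze its pulses, first without noise and then with it. Section \ref{general} proves the upper bounds.

\section{Multiscale laminar neural field model}\label{mod}

We consider $N$ layers on $\mathbb R^D$, $D=1$ or $2$, obeying
\begin{equation}\label{field}
\d u_j=\Big[-u_j+\sum_{l=1}^N w_{jl}*f(u_l)\Big]\d t+\ve^{1/2}\d W_j,
\qquad f(u)=\frac1{1+\e^{-\eta(u-\theta)}},
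\end{equation}
with $0<\eta<\infty$ and $0<\ve\le1$. The convolution is taken with respect to the spatial average $\langle\cdot\rangle$. The noise is Gaussian and white in time, with spatial covariance $C_{jl}(x-y)$.

Identify $\mathbb R^2$ with $\mathbb C$ and write $k\cdot x=\re(kx)$. Let $\OO=\mathbb Z$ if $D=1$. If $D=2$, let $\OO$ be $\mathbb Z[i]$ or $\mathbb Z[\e^{i\pi/3}]$, the same for all layers. Layer $j$ has a \emph{scale} $v_j\in\mathbb R^D\setminus\{0\}$ and carries modes $p$ with distinct wave vectors $k_p$:
\[
u_j(x,t)=\sqrt2\,\re\sum_{p\in j}z_p(t)\e^{-ik_p\cdot x},
\qquad k_p=a_pv_j,\quad a_p\in\OO,\quad |a_p|\le m .
\]
Of a nonzero pair $\pm k$ we use the member with argument in $[0,\pi)$. The uniform mode $k_p=0$ is allowed. Each layer is thus a ring, or a square or hexagonal torus, of size proportional to $1/|v_j|$. The kernels and covariances are
\[
w_{jl}(x)=2\,\re\sum_{p\in j,\,q\in l}A_{pq}\e^{-ik_p\cdot x},\qquad
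C_{jl}(x)=2\,\re\sum_{p\in j,\,q\in l}\Gamma_{pq}\e^{-ik_p\cdot x}.
\]
Here $\Gamma$ is Hermitian, $A_{pq}=\Gamma_{pq}=0$ unless $k_p=k_q$, and the entries between uniform modes are real. The cosine kernels of the dual ring network in \cite{source} correspond to $N=2$ and $m=v_1=v_2=1$.

Give the amplitudes the real inner product $(z,z')=\re\sum_p\bar z_pz_p'$, with norm $|z|$. Then (\ref{field}) is exactly
\begin{equation}\label{sde}
\d z=[-z+A\nabla G(z)]\,\d t+\ve^{1/2}\Gamma^{1/2}\d B,
\qquad G(z)=\sum_j\langle F(u_j)\rangle,
\end{equation}
where $F'=f$, $F(0)=0$, and the real and imaginary parts of $B$ are independent standard Brownian motions. The components $\sqrt2\langle f(u_j)\e^{ik_p\cdot x}\rangle$ of $\nabla G$ are bounded, as are their derivatives of each order.

We call weights, noise and initial states \emph{admissible} if, for a fixed $\Lambda$ and all $p$,
\begin{equation}\label{adm}
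\sum_q\big(|A_{pq}|+|A_{qp}|\big)\le\Lambda,\qquad
\Lambda^{-1}\le\Gamma\le\Lambda,\qquad |z_p(0)|\le\Lambda .
\end{equation}
These conditions are assumed throughout. They prevent a gain in precision that comes merely from stronger input or weaker noise in each layer. The choice $\Gamma=I$ gives independent noise in different layers.

Translation by $s\in\mathbb R^D$ acts as $R_s={\rm diag}(\e^{ik_p\cdot s})$, and $R_sz(t)$ has the law of the solution started from $R_sz(0)$. For a linear map $g$, let $d_t(g)$ be the total variation distance between the laws of $z(t)$ and $gz(t)$. The \emph{memory time} is
\[
T=\inf\big\{t:\ d_t(R_s)\le1/10\ \text{ for all $s$ and all admissible $z(0)$}\big\}.
\]
After time $T$, an observer of the entire network cannot decide between two equally likely initial positions with success probability above $0.55$.

We single out two classes of networks.
\begin{itemize}
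\item A network is \emph{geometric} if all its scales lie in a set $\{v\lambda^\ell:\ell\in\mathbb Z\}$ with $|\lambda|>1$. Its weights and noise are arbitrary, subject to (\ref{adm}). For $D=2$, a complex $\lambda$ allows a fixed rotation between successive modules.
\item A network is \emph{balanced} if $w_{jl}=(1-c\cdot\nabla)C_{jl}$ for some velocity $c$. Equivalently, $A=(1+icK)\Gamma$, where $cK={\rm diag}(c\cdot k_p)$. Its scales are arbitrary. For $c=0$ this is detailed balance for the gradient structure described in \cite{kuehn}. The derivative term is Zhang's asymmetry \cite{zhang}, which makes stationary patterns travel with velocity $c$.
\end{itemize}

\begin{theorem}\label{upper}
There is a constant $C$, depending only on $f$, $m$ and $\Lambda$, with the following properties.

(a) Every network with at most $J$ distinct scales has $T\le C^JN/\ve$.

(b) Every network that is geometric or balanced has $T\le\exp\big(C\sqrt{N/\ve}\big)$.
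\end{theorem}

\begin{theorem}\label{lower}
Let $\theta\ne0$ and $0<c\le1$. For every sufficiently large $\Lambda$ there are $\kappa,\ve_0\in(0,1)$ such that the following holds whenever $\ve\le\ve_0$ and $1\le J\le\min\{N,\kappa\sqrt{N/\ve}\}$.

There is a network of $N$ rings with harmonics $1,2$ and scales $1,\frac12,\dots,2^{1-J}$, with admissible weights $A=(1+icK)S$, $\Lambda^{-1}\le S\le\Lambda$, and an admissible initial state, having this property. For every admissible $\Gamma$, the phase $\psi$ of the first harmonic of each ring of scale $k=2^{1-J}$ satisfies
\begin{equation}\label{coh}
\EE\big|\e^{i\psi(t)}-\e^{ik\bar\Delta(t)}\big|\le\frac14
\qquad\text{for }0\le t\le T_0=\frac{\kappa\,4^JN}{J\ve},
\end{equation}
where $\bar\Delta(t)$ is deterministic and $ct/2\le\bar\Delta(t)\le3ct/2$. In particular, $T\ge T_0$.
\end{theorem}

The pulse in (\ref{coh}) makes at least $cT_0/(2\pi2^J)$ laps of its ring while remaining coherent. The network is geometric for every $\Gamma$, and it is balanced for $\Gamma=S$. It also defines a network with $D=2$, whose activity is constant in the second coordinate. Taking $J=\lfloor\kappa\sqrt{N/\ve}\rfloor$ gives $T_0\ge4^J$, and hence our main conclusion.

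\begin{corollary}
Let $\theta\neq0$ and $m\ge2$, let $\Lambda$ be large, and let $\ve$ be small with $N\ve\ge1$. The supremum $T^*$ of the memory time over geometric networks satisfies
\[
C^{-1}\sqrt{N/\ve}\ \le\ \log T^*\ \le\ C\sqrt{N/\ve},
\]
with $C$ independent of $N$ and $\ve$. The same is true over geometric networks with $\Gamma=I$, and over balanced networks.
\end{corollary}

\section{Nested ring network}\label{dyadic}

This section proves Theorem \ref{lower}. The periods are nested as in \cite{mathis}, and each level locks to a subharmonic of the next, as in a chain of frequency dividers. Here $K={\rm diag}(k_p)$, and constants $C$ depend only on $f$.

\subsection{Locked pulse propagation}

We begin with one ring with amplitudes $\zeta=(\zeta_1,\zeta_2)$ on the harmonics $1,2$. Let $G_0$ be its contribution to $G$, which does not depend on its scale, and put
\[
E_0(\zeta)=\frac{|\zeta_1|^2}{2w_1}+\frac{|\zeta_2|^2}{2w_2}-G_0(\zeta).
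\]

\begin{lemma}\label{ring}
There are $w_1,w_2>0$ such that $E_0$ has a real critical point $(r_1,r_2)$ with $r_1>0$ and $r_2\ne0$. The Hessian there annihilates $(ir_1,2ir_2)$ and is positive definite on $\{\im\zeta_1=0\}$.
\end{lemma}

\begin{proof}
The gradient of $G_0$ is real at real points. At $(r,0)$ its components are $\chi_a(r)=\sqrt2\langle f(\sqrt2r\cos x)\cos ax\rangle$, $a=1,2$. Since $\chi_1$ is positive and bounded for $r>0$, the function $\chi_1(r)/r$ has negative derivative on some interval. The function $\chi_2$ is analytic, with $\chi_2(r)=\sqrt2f''(0)r^2/4+O(r^4)$, and $f''(0)\ne0$ because $\theta\ne0$. So we can choose $r$ in that interval with $\chi_2(r)\ne0$.

Set $w_1=r/\chi_1(r)$, so that $1/w_1-\chi_1'(r)>0$. For small $w_2>0$, the implicit function theorem gives a real solution of $r_a=w_a\partial_aG_0(r_1,r_2)$ near $(r,0)$, and $r_2/w_2\to\chi_2(r)\ne0$. On $\{\im\zeta_1=0\}$, the first diagonal entry of the Hessian tends to $1/w_1-\chi_1'(r)$. Its $\zeta_2$ block is $I/w_2+O(1)$, and the other entries are bounded. It is therefore positive definite for small $w_2$. The null vector comes from translation invariance.
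\end{proof}

Now take levels $\ell=1,\dots,J$ with scales $2^{\ell-J}$, so that $0<K\le2$. The second harmonic of level $\ell$ has the same wave number as the first harmonic of level $\ell+1$. Define $\bar E$ and a matrix $\bar S$ by
\[
\bar E(\zeta)=\sum_{\ell}E_0(\zeta_\ell)
+\frac12\sum_{\ell<J}\Big|\frac{\zeta_{\ell,2}}{r_2}-\frac{\zeta_{\ell+1,1}}{r_1}\Big|^2
=\frac12(\zeta,\bar S^{-1}\zeta)-\sum_\ell G_0(\zeta_\ell).
\]
Then $\bar S$ commutes with $K$. It is block diagonal, with positive definite blocks of size at most two that do not depend on $J$. The state $\zeta^*$ with $\zeta^*_\ell=(r_1,r_2)$ for all $\ell$ is a critical point of $\bar E$.

Place $M=\lfloor N/J\rfloor$ rings at each level. Let $\Pi$ replace the amplitudes of every ring by their average over its level. We identify vectors $\zeta$ with states that are constant on levels. For a small $\delta>0$, chosen below in terms of $f$ and $c$, set
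\[
S=\bar S\Pi+\delta(I-\Pi),\qquad A=(1+icK)S,\qquad z(0)=\zeta^* .
\]
Any leftover rings are given scale $1$, $S=\delta I$ and initial state zero. They are uncoupled from the rest and are ignored from now on. For $\Lambda$ large in terms of $f$ and $\delta$, the weights and initial state are admissible and $\Lambda^{-1}\le S\le\Lambda$. Without noise, $z(t)=R_{ct}\zeta^*$ solves (\ref{sde}), so the pulses at all levels travel together with speed $c$.

We need linear stability of this wave, uniformly in $J$, in the norm
\[
\|z\|=\max_\ell\Big(\frac1M\sum_{j\text{ at level }\ell}|z_j|^2\Big)^{1/2}.
\]
Let $H$ be the Hessian of $\bar E$ at $\zeta^*$. In the moving frame, the linearization on level-constant states is $\mc L_0=-(1+icK)\bar SH$. To remove its null vector $iK\zeta^*$, define
\[
\varphi(y)=\im y_{J,1}/r_1,\qquad X=\ker\varphi,\qquad
\mc Ly=\mc L_0y-\varphi(\mc L_0y)\,iK\zeta^* .
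\]
Since $\varphi(iK\zeta^*)=1$, the operator $\mc L$ maps into $X$.

\begin{lemma}\label{stable}
There is $\gamma>0$, depending only on $f$, such that $\|\e^{t\mc L}y\|\le C\e^{-\gamma t}\|y\|$ for all $y\in X$.
\end{lemma}

\begin{proof}
We first use the Euclidean norm on $\mathbb C^{2J}$. Write $y_\ell=b_\ell(ir_1,2ir_2)+y_\ell'$ with $b_\ell$ real and $\im y'_{\ell,1}=0$. Lemma \ref{ring} and the coupling term of $\bar E$ give
\[
C(y,Hy)\ge\sum_\ell|y_\ell'|^2+\sum_{\ell<J}(2b_\ell-b_{\ell+1})^2 .
\]
On $X$ we have $b_J=0$, so the last sum is at least $\sum b_\ell^2$ by the triangle inequality. Thus $(y,Hy)$ and $|Hy|^2$ are both comparable to $|y|^2$ on $X$. The matrix $iK\bar S$ is antisymmetric for the real inner product, and $HiK\zeta^*=0$. Along $\dot y=\mc Ly$ we therefore have $\frac{\d}{\d t}(y,Hy)=-2(Hy,\bar SHy)$. This gives $|\e^{t\mc L}y|\le C\e^{-2\gamma t}|y|$ for some $\gamma>0$.

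Fix $\ell_0$, and let $V$ multiply level $\ell$ by $\e^{-b|\ell-\ell_0|}$, with $b>0$ small. The map $V$ preserves $X$. The $(\ell,\ell')$ block of $\mc L$ has norm at most $C2^{-|\ell-\ell'|}$, because $\mc L_0$ is block tridiagonal and $|(K\zeta^*)_\ell|\le C2^{\ell-J}$. So $V\mc LV^{-1}-\mc L$ has Euclidean operator norm at most $Cb$. For $b$ small in terms of $f$, Gronwall's inequality gives
\[
|(\e^{t\mc L}y)_{\ell_0}|\le|V\e^{t\mc L}y|\le C\e^{-\gamma t}|Vy|\le C\e^{-\gamma t}\|y\|.\qedhere
\]
\end{proof}

\subsection{Noise-induced motion of locked pulses}

As in \cite{webber,source}, we separate position from shape, but we keep all orders in $\ve$. Write
\begin{equation}\label{ansatz}
z=R_\Delta(\zeta^*+y+x),\qquad \dot\Delta=c+\Omega,\qquad y\in X,
\end{equation}
where $x$ is a vector of amplitudes and $\Delta,y,x$ vanish at $t=0$. Define
\[
\Phi(y,x)=(1+icK)\big[-\zeta^*-y+\bar S\Pi\nabla G(\zeta^*+y+x)\big],\qquad
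\Omega(y,x)=\frac{\varphi(\Phi(y,x))}{\varphi(iK(\zeta^*+y))}.
\]
Substitution shows that (\ref{ansatz}) solves (\ref{sde}), with $\d B=R_\Delta\d\tilde B$, if
\begin{equation}\label{shape}
\dot y=\mc Ly+\Psi_1,\qquad
\d x=[-(1+icK)x+\Psi_2]\,\d t+\ve^{1/2}\Gamma^{1/2}\d\tilde B,
\end{equation}
where
\begin{align*}
\Psi_1&=\Phi-i\Omega K(\zeta^*+y)-\mc Ly\ \in X,\\
\Psi_2&=-i\Omega Kx+\delta(1+icK)(I-\Pi)\nabla G(\zeta^*+y+x).
\end{align*}
The functions $\Phi,\Omega,\Psi_1,\Psi_2$ vanish at $(0,0)$. Since $G_0$ has bounded third derivatives and $\Pi$ averages over each level, $\partial_y\Phi-\mc L_0$ has norm at most $C(\|y\|+\|x\|)$. Hence, on the set $\|y\|,\|x\|\le\delta$ and for the norm $\|\cdot\|$:
\begin{itemize}
\item $\Omega$ is $C$-Lipschitz;
\item $\Psi_1$ is $C\delta$-Lipschitz in $y$ and $C$-Lipschitz in $x$;
\item $\Psi_2$ is $C\delta$-Lipschitz.
\end{itemize}
We extend these three functions to all $(y,x)$ by first projecting each level of $y$ and of $x$ radially onto the ball of root mean square radius $\delta$. This preserves the Lipschitz constants and gives $|\Omega|\le C\delta$ everywhere.

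Let $\tilde B$ be a Brownian motion and solve the extended system (\ref{shape}) for all time. Then $B$ is also a Brownian motion. By pathwise uniqueness, (\ref{ansatz}) is the solution of (\ref{sde}) as long as $\|y\|,\|x\|\le\delta$.

The noise enters the integral form of (\ref{shape}) only through the Ornstein-Uhlenbeck process
\[
\xi(t)=\ve^{1/2}\int_0^t\e^{-(1+icK)(t-t')}\Gamma^{1/2}\d\tilde B(t').
\]
Let $[\,\cdot\,]_q$ denote the $L^q(0,t)$ norm of $\|\cdot\|$, for $q=1$ or $\infty$. For two inputs $\xi,\xi'$, variation of constants and Lemma \ref{stable} give
\begin{align*}
[x-x']_q&\le[\xi-\xi']_q+C\delta\big([x-x']_q+[y-y']_q\big),\\
[y-y']_q&\le C\delta[y-y']_q+C[x-x']_q .
\end{align*}
For small $\delta$ it follows that
\begin{equation}\label{gain}
[x-x']_q+[y-y']_q\le C_1[\xi-\xi']_q,
\end{equation}
where $C_1$ depends only on $f$. We also take $\delta$ small enough that $|\Omega|\le c/2$. Then $\bar\Delta(t)=\EE\Delta(t)$ lies between $ct/2$ and $3ct/2$.

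\subsection{Calculating the coherence time}

We use two standard Gaussian inequalities \cite{bogachev}. Suppose a functional of a Brownian path changes by at most $b\|h\|_{L^2}$ when $\int_0^\cdot h$ is added to the path. Then its variance is at most $b^2$, and it exceeds its mean by $r$ with probability at most $\e^{-r^2/2b^2}$.

Such a shift of $\tilde B$ changes $\xi$ by at most $(\Lambda\ve t/M)^{1/2}\|h\|_{L^2}$ in the norm $[\,\cdot\,]_1$. Since $\Omega$ is Lipschitz, (\ref{gain}) with $q=1$ gives
\begin{equation}\label{var}
{\rm Var}\,\Delta(t)\le C\Lambda\ve t/M .
\end{equation}

Let $\mc G$ be the event that $\|\xi\|\le\delta/C_1$ throughout $[0,T_0]$. By (\ref{gain}) with $q=\infty$ and $\xi'=0$, the representation (\ref{ansatz}) is valid up to time $T_0$ on $\mc G$. Consider the maximum, over a unit time interval, of the root mean square of $\xi$ at one level. It has mean at most $C\sqrt{\Lambda\ve}$ and satisfies the shift bound with $b^2=\Lambda\ve/M$. For small $\ve_0$, a union bound over levels and intervals gives
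\begin{equation}\label{bad}
\mathbb P(\mc G^c)\le J(T_0+1)\,\e^{-\gamma_1M/\ve},
\end{equation}
with $\gamma_1>0$ depending on $f,\delta,\Lambda$. Put $Y=M/\ve\ge N/(2J\ve)$. The hypotheses give $J\le2\kappa^2Y$ and $T_0\le2\kappa4^JY$. So (\ref{bad}) is at most
\[
2\kappa^2Y\big(1+2\kappa Y4^{2\kappa^2Y}\big)\e^{-\gamma_1Y},
\]
which tends to zero with $\kappa$, uniformly in $Y$.

Finally, let $p$ be the first harmonic of a ring at level $1$, so $k_p=k=2^{1-J}$. On $\mc G$ we have $z_p=\e^{ik\Delta}(r_1+y_p+x_p)$ with $|y_p|\le\delta$. The bound $|\Psi_{2,p}|\le C\delta(1+|x_p|)$ and (\ref{shape}) give $\EE|x_p(t)|\le C(\delta+\sqrt{\Lambda\ve})$. For $t\le T_0$ we have $k^2\ve t/M\le8\kappa$, so (\ref{var}) yields
\[
\EE\big|\e^{i\psi(t)}-\e^{ik\bar\Delta(t)}\big|
\le C\big(\delta+\sqrt{\Lambda\ve}+\sqrt{\Lambda\kappa}\big)+2\,\mathbb P(\mc G^c).
\]
Choosing first $\delta$, then $\Lambda$, and then $\ve_0$ and $\kappa$ proves (\ref{coh}).

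In particular $|\EE\,\e^{i\psi(t)}|\ge3/4$. Translation by $\pi/k$ reverses the sign of $\e^{i\psi}$, so $d_t(R_{\pi/k})\ge3/4$ for $t\le T_0$. This completes the proof of Theorem \ref{lower}.

\section{General laminar networks}\label{general}

This section proves Theorem \ref{upper}. Constants $C$ now depend on $f$, $m$ and $\Lambda$.

\subsection{Slow translations}

Call a diagonal unitary matrix $g$ a \emph{symmetry} if it acts on each layer as a translation, possibly a different one for each layer, and if $g_{pp}=g_{qq}$ whenever $k_p=k_q$. A symmetry commutes with $A$ and $\Gamma$ and preserves $G$, so it commutes with the transition kernel $\mathsf P_t$ of (\ref{sde}). For symmetries, $d_t(g)$ is nonincreasing in $t$, and $d_t(gg')\le d_t(g)+d_t(g')$.

Variation of constants in (\ref{sde}) gives, for any initial state,
\begin{equation}\label{mom}
\EE|z_p(t)|^2\le2\e^{-2t}|z_p(0)|^2+C .
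\end{equation}
By Girsanov's theorem, adding an adapted drift $b(t)$ to (\ref{sde}) produces a law whose relative entropy with respect to the original law is at most $(\Lambda/2\ve)\,\EE\int|b|^2\d t$. Two laws with relative entropy $\mc H$ are at total variation distance at most $\sqrt{\mc H/2}$, and their common part has mass at least $\frac12\e^{-\mc H}$ \cite[Lemmas 2.5 and 2.6]{tsybakov}.

The first lemma is a form of the information bound of \cite{burak} for our model.

\begin{lemma}\label{slow}
Let $\Theta$ be real and diagonal, and suppose $\e^{ir\Theta}$ is a symmetry for all real $r$. Then $d_t(\e^{i\Theta})\le C\max_p|\Theta_p|\sqrt{N/(\ve t)}$.
\end{lemma}

\begin{proof}
The process $z'(r)=\e^{ir\Theta/t}z(r)$, $0\le r\le t$, starts at $z(0)$ and ends at $\e^{i\Theta}z(t)$. It solves (\ref{sde}) with a rotated Brownian motion and the added drift $i\Theta z'/t$. By (\ref{mom}), the relative entropy is at most $C\max_p\Theta_p^2\,N/(\ve t)$.
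\end{proof}

Each ring $\OO$ has unique factorization, its real parts lie in $\frac12\mathbb Z$, and every point of $\mathbb R^D$ is within distance $1$ of it. Given $\omega\ne0$ and $s$, we can therefore choose $s'$ with
\begin{equation}\label{reduce}
\omega(s-s')\in4\pi\OO,\qquad|\omega s'|\le4\pi .
\end{equation}
Translations by $s$ and $s'$ act identically on all modes with $k_p\in\omega\OO$.

\begin{proof}[Proof of Theorem \ref{upper}(a)]
Join two scales if layers having those scales share a nonzero wave vector. Consider one connected component, with a rooted spanning tree. Each scale is its parent times $a/a'$, where $a,a'\in\OO$ and $1\le|a|,|a'|\le m$. Let $\omega$ be the root divided by the product of all the $a'$. Every wave vector of the component lies in $\omega\OO$ and has modulus at most $m^J|\omega|$.

Take $s'$ from (\ref{reduce}) and put $\Theta_p=k_p\cdot s'$, separately for each component. Then $R_s=\e^{i\Theta}$, $|\Theta_p|\le4\pi m^J$, and $\e^{ir\Theta}$ is a symmetry for all $r$. Lemma \ref{slow} gives $T\le Cm^{2J}N/\ve$.
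\end{proof}

This proof only uses that each component has at most $J$ scales.

\subsection{Noise-induced slips between geometric scales}

A symmetry can lie close to the identity even when the continuous translation leading to it is extremely long. The next lemma shows that noise then finds the shortcut. Its proof adapts Mineka's coupling \cite{mineka}.

\begin{lemma}\label{slip}
Let $g=\e^{i\Theta}$ be a symmetry and $n\ge1$ an integer. For $t\ge Cn\log(2nN)$,
\[
d_t(g)\le Cn^{-1/2}\exp\Big(\frac C\ve\sum_p\Theta_p^2\Big).
\]
\end{lemma}

\begin{proof}
If $z$ starts from a state $x$, then $z(r)+(1-r)(y-x)$, $0\le r\le1$, starts from $y$ and ends at $z(1)$. Since the drift of (\ref{sde}) is $C$-Lipschitz, this process solves (\ref{sde}) with an added drift of norm at most $C|y-x|$. So $\mathsf P_1(x,\cdot)$ has relative entropy at most $C|y-x|^2/\ve$ with respect to $\mathsf P_1(y,\cdot)$.

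Let $\varrho=CnN\ge|z(0)|$, $t_1=1+\log\varrho$ and $\nu_z=\mathsf P_{t_1}(z,\cdot)$. Apply the last bound with $y=gx$, and average over $x$ with law $\mathsf P_{t_1-1}(z,\cdot)$. If $|z|\le\varrho$, joint convexity and (\ref{mom}) bound the relative entropy of $\nu_z$ with respect to $g\nu_z$ by $C\sum\Theta_p^2/\ve$. For such $z$, the measure $\nu'_z=\nu_z\wedge g^{-1}\nu_z$ has mass at least
\[
\sigma=\tfrac12\exp\Big(-\frac C\ve\sum_p\Theta_p^2\Big).
\]
Both $\nu_z'$ and $g\nu_z'$ are dominated by $\nu_z$, so for every $z$ we can write
\[
\nu_z=\tfrac12(\nu'_z+g\nu'_z)+\nu''_z,\qquad\nu_z''\ge0 .
\]
Moreover, $\nu'_{gz}=g\nu'_z$ and $\nu''_{gz}=g\nu''_z$.

Run a chain $\tilde z$ from $z(0)$ with kernel $\nu'+\nu''$, and let $n'$ count how many of its first $n$ steps use $\nu'$. By induction, $z(nt_1)$ has the law of $g^{b}\tilde z_n$, where $b$ is binomial with parameters $(n',\frac12)$ given the chain and its choices. The total variation distance between the conditional laws of $b$ and $b+1$ is the largest binomial probability, which is at most $(n'+1)^{-1/2}$. Hence $d_{nt_1}(g)\le\EE(n'+1)^{-1/2}$.

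Since $g$ preserves norms, (\ref{mom}) shows that $\tilde z$ leaves the ball of radius $\varrho$ within $n$ steps with probability at most $CnN/\varrho^2\le C/n$. Otherwise $n'$ dominates a binomial variable $n''$ with parameters $(n,\sigma)$. As $\EE(n''+1)^{-1}\le(n\sigma)^{-1}$, we obtain $d_{nt_1}(g)\le(n\sigma)^{-1/2}+C/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}(b) for geometric networks]
If no two distinct scales are joined, the proof of (a) applies with $J=1$. Otherwise, take the least positive power of $\lambda$ in the fraction field of $\OO$, and write it as $P/Q$ with $P,Q\in\OO$ coprime. Joined scales have ratio $(P/Q)^r=a/a'$ with $r\ge1$ and $|a|\le m$, so $P^r$ divides $a$. It follows that $1\le|Q|<|P|\le m$ and $r\le C$. Only finitely many pairs $(P,Q)$ are possible, so $\rho=|Q/P|$ is bounded away from $1$.

The translation $R_s$ is the product of its restrictions to the components. These are at most $N$ symmetries. Fix one component and relabel its scales as $v_\ell=v(P/Q)^\ell$, with $N_\ell$ layers at level $\ell\in\mathbb Z$. It occupies an interval of at most $CN$ levels.

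\emph{Slips.} For $h\in\mathbb Z$ and $b\in\OO$, let $g_{h,b}$ translate the levels $\ell\le h$ of this component by $4\pi b/(Pv_h)$ and fix all other layers. This is a symmetry. Indeed, suppose $k=av_\ell=a'v_{\ell'}$ with $\ell\le h<\ell'$. Then $P^{\ell'-\ell}$ divides $a$, so $k\in Pv_h\OO$, and the translation fixes the modes with wave vector $k$.

For $|b|=1$ we call $g_{h,b}$ an elementary slip. It equals $\e^{i\Theta}$ with
\[
\sum_p\Theta_p^2\le CN_h^*,\qquad N_h^*=\sum_{\ell\le h}N_\ell\,\rho^{2(h-\ell)}.
\]
Since $\sum_hN_h^*\le CN$, any $L$ consecutive integers include one with $N_h^*\le CN/L$. Starting from the top level $h_0$, choose $h_0>h_1>h_2>\cdots$ with gaps at most $L$ and with $N^*_{h_i}\le CN/L$ for $i\ge1$. Stop after passing the bottom level.

\emph{Decomposition of a translation.} Let block $i$ consist of the levels $h_{i+1}<\ell\le h_i$, and put $\omega_i=v_{h_{i+1}+1}/Q^L$. In this block $v_\ell\in\omega_i\OO$ and $|v_\ell|\le m^L|\omega_i|$. By (\ref{reduce}) there is $s_i$ such that
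\[
v_\ell(s-s_i)\in4\pi\OO,\qquad|v_\ell s_i|\le4\pi m^L\qquad\text{for $\ell$ in block $i$.}
\]
Translate the whole component by $s_0$, and then translate the levels $\ell\le h_i$ by $s_i-s_{i-1}$ for each block $i\ge1$. Block $i$ moves by $s_i$ in total, so the result is the restriction of $R_s$.

Lemma \ref{slow} applies to the first translation with $\max|\Theta_p|\le Cm^L$. The $i$th of the others is $g_{h_i,b_i}$. Indeed, the identity $Pv_{h_i}=Qv_{h_i+1}$ gives
\[
4\pi b_i:=Pv_{h_i}(s_i-s_{i-1})=Qv_{h_i+1}(s-s_{i-1})-Pv_{h_i}(s-s_i)\in4\pi\OO,
\]
and $|b_i|\le2m^{L+1}$. Since $\OO$ has a $\mathbb Z$-basis of elements of modulus one, $g_{h_i,b_i}$ is a product of at most $Cm^L$ elementary slips at $h_i$.

Summing over blocks and components, Lemmas \ref{slow} and \ref{slip} give, at $t=Cn\log(2nN)$,
\[
d_t(R_s)\le CN^2m^Ln^{-1/2}\Big(\e^{CN/(L\ve)}+\sqrt{N/\ve}\Big).
\]
Take $L=\lceil\sqrt{N/\ve}\,\rceil$ and $n=\lceil\exp(C'\sqrt{N/\ve})\rceil$ with $C'$ large. The right side is then at most $1/10$, uniformly in $s$ and $z(0)$.
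\end{proof}

\subsection{Calculating the relaxation rate of balanced networks}

For arbitrary scales, the slips used above need not exist. We instead cut the network according to the prime factors of its wave vectors, and compare energies along a path that breaks the symmetry in only a few layers.

Let $A=(1+icK)\Gamma$. In the frame moving with velocity $c$, (\ref{sde}) becomes
\[
\d z=-A\nabla E(z)\,\d t+\ve^{1/2}\Gamma^{1/2}\d B,\qquad
E(z)=\tfrac12(z,\Gamma^{-1}z)-G(z).
\]
The matrix $A-\Gamma$ is antisymmetric, and $|G(z)|\le C\sqrt N|z|$. Hence the probability measure $\mu\propto\e^{-2E/\ve}\d z$ is invariant. Translations preserve $\mu$, so it is invariant in the original frame too. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. For smooth $h$ that is bounded with bounded derivatives, integration by parts gives
\begin{equation}\label{energy}
\frac{\d}{\d t}\|\mathsf P_th\|_\mu^2=-2\,\mc E(\mathsf P_th),\qquad
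\mc E(h)=\frac\ve2\int|\Gamma^{1/2}\nabla h|^2\d\mu .
\end{equation}
The closure of $\{R_s\}$ is a compact torus. So $L^2(\mu)$ is the orthogonal sum of the spaces
\[
L^2_\beta=\{h:\ h\circ R_s=\e^{i\beta\cdot s}h\text{ for all }s\},\qquad\beta\in\mathbb R^D,
\]
each invariant under $\mathsf P_t$. The smooth functions just described are dense, and this class is preserved by $\mathsf P_t$ and by the projections onto the $L^2_\beta$.

\begin{lemma}\label{gap}
For $\beta\ne0$ and such smooth $h\in L_\beta^2$, we have $\mc E(h)\ge\gamma_*\|h\|_\mu^2$, where $\gamma_*=\exp(-C\sqrt{N/\ve})$.
\end{lemma}

The proof combines a shifted grid \cite{hochbaum} with the path method for spectral gaps \cite{holley}.

\begin{proof}
Choose $s$ with $\beta\cdot s=\pi$, so that $h\circ R_s=-h$. We may assume $\mc E(h)\le\|h\|_\mu^2$.

\emph{Cutting the network.} Let $\varpi_1,\dots,\varpi_r$ be the primes of $\OO$, up to units, that divide some nonzero element of modulus at most $m$. Call two nonzero wave vectors equivalent if their ratio is a unit times a product of integer powers of these primes. Fix a representative $\omega$ of each class. Every $k$ in the class is a unit times $\omega\prod_i\varpi_i^{o_i(k)}$, with unique integers $o_i(k)$.

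Given $L\ge1$ and $b\in\{0,\dots,L-1\}$, divide each class into \emph{pieces} according to the $r$ values $\lfloor(o_i(k)+b)/L\rfloor$. The nonzero wave vectors of one layer are equivalent, and their exponents differ by at most $C$. They therefore meet more than one piece for at most $C$ values of $b$. Fix $b$ so that at most $CN/L$ layers are split in this way. Let $\mc B$ be the set of modes of those layers, so $|\mc B|\le CN/L$.

\emph{A short path to $R_s$.} Taking the smallest exponents in a piece produces $\omega'$ such that all its wave vectors lie in $\omega'\OO$ and have modulus at most $C^L|\omega'|$. Apply (\ref{reduce}) to $\omega'$ and put $\Theta_p=k_p\cdot s'$ on this piece. Put $\Theta_p=0$ for uniform modes. Then $\e^{i\Theta}=R_s$ and $|\Theta_p|\le4\pi C^L$.

The rotations $U_\tau=\e^{i\tau\Theta}$ commute with $\Gamma$, because $\Theta_p$ depends only on $k_p$. They act as translations on all layers that are not split. Since $F$ is Lipschitz,
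\begin{equation}\label{barrier}
|E(U_\tau z)-E(z)|\le C\sum_{p\in\mc B}|z_p| .
\end{equation}

\emph{Large amplitudes.} For any set $\mc I$ of modes, let $z_{\mc I}$ be $z$ with the other coordinates set to zero. Integration by parts gives
\[
\int|h|^2(\Gamma z_{\mc I},\nabla E)\,\d\mu=\frac\ve2\int{\rm div}\big(|h|^2\Gamma z_{\mc I}\big)\d\mu .
\]
The coordinates of $\Gamma\nabla G$ are bounded, since $|\Gamma_{pq}|\le|A_{pq}|$. Thus $(\Gamma z_{\mc I},\nabla E)\ge\frac12|z_{\mc I}|^2-C|\mc I|$. On the right, use ${\rm div}(\Gamma z_{\mc I})\le C|\mc I|$ and
$\ve|h||\nabla h||\Gamma z_{\mc I}|\le\frac14|h|^2|z_{\mc I}|^2+C\ve^2|\nabla h|^2$. We obtain
\[
\int|h|^2|z_{\mc I}|^2\d\mu\le C|\mc I|\,\|h\|_\mu^2+C\mc E(h).
\]
Apply this to the set of all modes, and to $\mc B$ if it is nonempty. By Chebyshev's inequality, for a large constant $C_0$ the set
\[
\mc A=\{z:\ |z|^2\le C_0N,\ |z_{\mc B}|^2\le C_0|\mc B|\}
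\]
satisfies $\int_{\mc A}|h|^2\d\mu\ge\frac12\|h\|_\mu^2$.

\emph{Conclusion.} For $z\in\mc A$,
\[
4|h(z)|^2=|h(U_1z)-h(z)|^2\le C^LN\int_0^1|\nabla h(U_\tau z)|^2\d\tau .
\]
Each $U_\tau$ preserves $\mc A$ and Lebesgue measure. By (\ref{barrier}), it changes the density of $\mu$ on $\mc A$ by a factor of at most $\e^{C|\mc B|/\ve}$. Integrating over $\mc A$ gives
\[
\|h\|_\mu^2\le C^L(N/\ve)\,\e^{CN/(L\ve)}\,\mc E(h).
\]
The lemma follows with $L=\lceil\sqrt{N/\ve}\,\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}(b) for balanced networks]
It remains to pass from $\mu$ to a given initial state. Let $z^0$ solve (\ref{sde}) with $A$ replaced by zero. Since $|A\nabla G|^2\le CN$, the Girsanov density of $z$ with respect to $z^0$ on $[0,1]$ has second moment at most $\e^{CN/\ve}$.

The variable $z^0(1)$ is Gaussian with mean $z(0)/\e$ and covariance $\frac\ve2(1-\e^{-2})\Gamma$. Up to normalization, the logarithm of its density with respect to $\mu$ is at most $(-|z|^2/C+C\sqrt N|z|)/\ve\le CN/\ve$. The ratio of the normalizing constants is also at most $\e^{CN/\ve}$, because $2G(z)\le\frac12(z,\Gamma^{-1}z)+CN$. The Cauchy-Schwarz inequality now gives
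\[
\EE|h(z(1))|\le\e^{CN/\ve}\|h\|_\mu\qquad\text{for all }h\in L^2(\mu).
\]

For an indicator function $\chi$, the function $h=\chi-\chi\circ R_s$ is orthogonal to $L^2_0$. By (\ref{energy}) and Lemma \ref{gap}, $\|\mathsf P_th\|_\mu\le\e^{-\gamma_*t}$. Applying the preceding inequality to $\mathsf P_th$ gives $d_{t+1}(R_s)\le\e^{CN/\ve-\gamma_*t}$. Hence $T\le CN/(\ve\gamma_*)\le\exp(C'\sqrt{N/\ve})$.
\end{proof}

\section{Discussion}

The variance reduction found in \cite{source} is the single-scale case of a much larger effect. With one spatial scale, no admissible coupling retains position for longer than a time of order $N/\ve$. With $J$ scales, the attainable gain over that time grows exponentially in $J$, until $J$ reaches the order $\sqrt{N/\ve}$. In geometric or balanced networks, further scales cannot improve the order of $\log T$. When $N\ve\ge1$, that order is attained by about $\sqrt{N/\ve}$ modules of about $\sqrt{N\ve}$ layers each. Theorem \ref{upper}(a) shows that this many modules are necessary, up to a constant factor.

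The gain is in position relative to the period of the coarsest ring. That ring has the same number of modes and the same noise bounds as any other, and by itself would lose its phase in a time of order $1/\ve$. In units of the finest period, our variance bound (\ref{var}) remains of order $J\ve t/N$.

Because the upper bound is in total variation, it applies to every decoder, including those that combine the phases of all modules. Within our two classes, square or hexagonal modules joined by translation invariant synapses cannot preserve a position for a time exponential in $N$, however large the range of their code.

Several questions remain. For networks that are neither geometric nor balanced we have proved only Theorem \ref{upper}(a), and we do not know whether they can exceed the square root. The constants in our two exponents differ, and the upper one depends on the number of harmonics. Our construction couples the rings of each module strongly, so it does not establish the same gain in the weak coupling regime of \cite{source}. In two dimensions it uses bands of activity, and a version with hexagonal bumps would be closer to entorhinal cortex.

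\end{document}
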